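# Sanov's theorem in the $\tau_m$ topologies for Markov chains of orders one and two

Claude

*Autonomous unpublished manuscript*

**Abstract**

For i.i.d. data, Serfling and Wang (1998) proved Sanov's theorem in topologies $\tau=\tau_1\subset\tau_2\subset\cdots$, where $\tau_m$ governs the $U$- and $V$-statistics with bounded measurable kernels of degree $m$. We ask whether these levels are different properties of a random sequence, and answer the question on Polish spaces. For a stationary Markov chain satisfying the large deviation principle (LDP) in $\tau$, all levels $m\ge2$ are equivalent. They hold exactly when the singular mass of the law of $(X_0,X_n)$, relative to the product of its marginals, decays superexponentially. For ergodic chains this is also equivalent to the LDP in $\tau$, with the same rate function, from almost every starting point. For Markov chains of order two the hierarchy is strict. For every $m$ we construct such a chain, stationary and geometrically $\phi$-mixing, which satisfies the LDP in $\tau_m$ although some $U$-statistic with a zero-one kernel of degree $m+1$ satisfies no LDP.

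*AMS subject classifications.* 60F10, 60J05, 62E20.

*Key words and phrases.* Large deviations, Sanov theorem, $U$-statistics, $U$-empirical measures, Markov chains, mixing, $\tau_m$ topology.

## 1 Introduction

Sanov's theorem gives the exponential rate at which the empirical measure
$$L_n=n^{-1}\sum_{i=1}^n\delta_{X_i}$$
of an i.i.d. sample strays from the true distribution. Which statistics it covers depends on the topology in which it is proved. The $\tau$ topology, used by Groeneboom, Oosterhoff and Ruymgaart [11], covers averages of bounded measurable functions of one observation. It does not directly cover averages of a kernel $h(x_1,\dots,x_m)$, because $Q\mapsto\int h\,dQ^m$ can be $\tau$-discontinuous for $m\ge2$. Serfling and Wang [12, §3.2] considered the weakest topology $\tau_m$ making these maps continuous. They noted that these topologies increase strictly, and proved Sanov's theorem in each of them.

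Thus the topologies differ, but independent data cannot tell the corresponding theorems apart. We ask whether other data can. *If a stationary sequence obeys a Sanov theorem in $\tau_m$, must it obey one in $\tau_{m+1}$?* For Markov chains the answer is no when $m=1$ and yes for every $m\ge2$. With one more step of memory, it is no for every $m$.

For i.i.d. observations, LDP's for $U$-statistics and $U$-empirical measures are due to Eichelsbacher and Löwe [7], Serfling and Wang [12], and Eichelsbacher and Schmock [9]. The LDP in $\tau$ is known for many Markov chains [2, 4, 13] and mixing sequences [3]. The closest work to ours is Eichelsbacher and Schmock [8], who obtain LDP's for $L_n^m$ and for $U$-empirical measures of special classes of dependent sequences, including certain Markov chains and mixing sequences. They also allow unbounded kernels in $U$-statistics, which we do not. Their hypotheses are sufficient conditions. We know of no earlier necessary and sufficient condition for Markov chains, and no example separating the higher levels.

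For the law of large numbers, counterexamples with measurable kernels appear in Aaronson et al. [1] and Dehling, Giraudo and Volný [5]. That law holds for bounded kernels of every degree under absolute regularity [1], so the obstruction in our mixing examples is specific to large deviations.

Throughout, $S$ is a Polish space, $Q(f)=\int f\,dQ$, and $I(\Gamma)=\inf_\Gamma I$. The set $\mathcal P(S)$ of probability measures carries the $\sigma$-field generated by the maps $Q\mapsto Q(A)$. The topology $\tau_m$ is generated by the maps $Q\mapsto Q^m(f)$ with $f$ bounded and Borel, all of which are measurable. The topology $\tau_\infty$ is generated by all the $\tau_m$.

**Definition 1.1** Random elements $\xi_n$ satisfy the LDP with rate function $I\ge0$ if the sets $\{I\le\alpha\}$, $\alpha<\infty$, are compact and, for measurable $\Gamma$,
$$-I(\operatorname{int}\Gamma)\le\liminf_n n^{-1}\log \mathbb P(\xi_n\in\Gamma)\le\limsup_n n^{-1}\log \mathbb P(\xi_n\in\Gamma)\le-I(\operatorname{cl}\Gamma).$$
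For $1\le m\le\infty$, the sequence $(X_i)$ has property $(\mathrm S_m)$ if $L_n$ satisfies an LDP in $\tau_m$.

Clearly $(\mathrm S_m)$ implies $(\mathrm S_k)$ for $k\le m$. The $V$-empirical measure is $\tilde G_n=L_n^m$. The $U$-empirical measure $\hat G_n$ is the average of $\delta_{(X_{i_1},\dots,X_{i_m})}$ over distinct indices at most $n$. We put $U_n(h)=\hat G_n(h)$ and $V_n(h)=\tilde G_n(h)$, so that
$$\|U_n(h)-V_n(h)\|\le m^2\|h\|_\infty/n. \tag{1}$$
The kernel-type empiricals are $\hat H_n=\hat G_n\circ h^{-1}$ and $\tilde H_n=\tilde G_n\circ h^{-1}$.

The main results are in Section 3. Theorem 3.1 shows that if a Markov chain has $(\mathrm S_1)$ from every starting point, with a common rate function, then it has $(\mathrm S_\infty)$. Theorem 3.2 treats stationary chains with $(\mathrm S_1)$. It shows that $(\mathrm S_2)$ and $(\mathrm S_\infty)$ are equivalent, characterizes them, and computes the exact rate of the deviations that prevent them. Theorem 3.3 separates all the levels by chains of order two.

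Section 2 supplies the tools. Its main result, Theorem 2.1, says that under $(\mathrm S_1)$, property $(\mathrm S_m)$ holds as soon as each indicator $U$-statistic of degree $m$ satisfies some LDP.

## 2 Preliminary results, including a criterion for the LDP in $\tau_m$

In this section $(X_i)$ is an arbitrary $S$-valued random sequence and $\lambda\in\mathcal P(S)$. We say that $\lambda$ *controls* $I$ if $Q\ll\lambda$ whenever $I(Q)<\infty$. We use the following condition, relative to $\lambda$.

$(\mathrm T_m)$ For all $\delta,L>0$ there are $\epsilon>0$ and $n_0$ such that
$$\mathbb P\big(L_n^m(A)\ge\delta\big)\le e^{-Ln}\quad\text{whenever } n\ge n_0 \text{ and } \lambda^m(A)\le\epsilon .$$

### 2.1 Preliminary lemmas

Let $f:S^m\to\mathbb R^p$ be Borel with $\|f\|\le1$. By martingale convergence there are functions $g_k$, each constant on the cells of a finite product partition, with $\|g_k\|\le1$ and $\lambda^m(\|f-g_k\|>1/k)\le1/k$. The maps $Q\mapsto Q^m(g_k)$ are $\tau$-continuous, and
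$$\|Q^m(f)-Q^m(g_k)\|\le 1/k+2Q^m(\|f-g_k\|>1/k). \tag{2}$$

**Lemma 2.1** *Let $I$ have $\tau$-compact level sets.*

*(a) Some $\lambda$ controls $I$.*

*(b) If $\lambda$ controls $I$, then for each $m$ and $\alpha$ the measures $Q^m$ with $I(Q)\le\alpha$ are uniformly absolutely continuous with respect to $\lambda^m$. The level sets of $I$ are $\tau_\infty$-compact.*

*(c) If $(\mathrm S_1)$ holds with rate function $I$ and $\lambda$ controls $I$, then $(\mathrm T_1)$ holds.*

*(d) If $(\mathrm S_1)$ holds with rate function $I$ and every $X_i$ has law $\pi$, then $\pi$ controls $I$.*

**Proof.** (a) On a $\tau$-compact set, $\tau$ agrees with the coarser, metrizable weak topology. So each $\{I\le k\}$ has a countable $\tau$-dense subset. A mixture of all these measures with positive weights controls $I$.

(b), (c) Suppose $\lambda(A_k)\le2^{-k}$. Put $B_j=\bigcup_{k\ge j}A_k$ and $F_j=\{Q:Q(B_j)\ge\delta\}$. Then $I(F_j)\to\infty$. Otherwise the decreasing closed sets $F_j$ would have a common point in a level set, and this point would charge the $\lambda$-null set $\bigcap_jB_j$.

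This proves uniform absolute continuity for $m=1$. It also proves (c). Indeed, failure of $(\mathrm T_1)$ gives such sets $A_k$ and integers $n_k\to\infty$ with $\mathbb P(L_{n_k}(A_k)\ge\delta)>e^{-Ln_k}$, and the upper bound then gives $I(F_j)\le L$ for all $j$.

For general $m$, write $q=dQ/d\lambda$ and use
$$Q^m(A)\le M^m\lambda^m(A)+mQ(q>M),\qquad \lambda(q>M)\le1/M.$$
By (2), $Q^m(g_k)\to Q^m(f)$ uniformly on level sets. Hence $\tau_\infty$ and $\tau$ agree on these sets.

(d) If $\pi(A)=0$, then $L_n$ almost surely avoids the open set $\{Q:Q(A)>0\}$. By the lower bound, $I=\infty$ there. $\square$

We use two standard transfer principles. In both, the rate function of $\Psi(\xi_n)$ is $y\mapsto I(\Psi^{-1}(y))$.

**Lemma 2.2** *(a) Let a space carry the topology and $\sigma$-field generated by a family of real functions, and let $I$ have compact level sets. Then $\xi_n$ satisfies the LDP with rate function $I$ if and only if $\Psi(\xi_n)$ satisfies the corresponding LDP for every finite vector $\Psi$ of functions from the family.*

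*(b) Let $\xi_n$ satisfy the LDP with rate function $I$ in a Hausdorff space. Let continuous measurable maps $\Psi_k$ into $\mathbb R^p$ converge to a measurable $\Psi$ uniformly on level sets. Suppose that for every $\delta>0$,*
$$\lim_k\limsup_n n^{-1}\log\mathbb P(\|\Psi_k(\xi_n)-\Psi(\xi_n)\|>\delta)=-\infty .$$
*Then $\Psi(\xi_n)$ satisfies the LDP.*

**Proof.** Part (b) is [6, Thm. 4.2.23]. Part (a) is [12, Lemma 3.1], whose argument we recall. Necessity is the contraction principle. For sufficiency, each point of $\operatorname{int}\Gamma$ has a neighborhood $\Psi^{-1}(O)\subset\Gamma$ with $O$ open, which gives the lower bound. If $\alpha<I(\operatorname{cl}\Gamma)$, finitely many sets of this form, all disjoint from $\Gamma$, cover $\{I\le\alpha\}$. Their union is again of the form $\Psi^{-1}(O)$. The upper bound for $O^c$ then gives an exponent at most $-\alpha$. $\square$

**Lemma 2.3** *If $L_n$ satisfies an LDP in the weak topology and $(\mathrm T_1)$ holds, then $(\mathrm S_1)$ holds.*

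**Proof.** Let $I$ be the rate function, and take $\epsilon$ from $(\mathrm T_1)$ for the pair $(\delta,\alpha+1)$. If $O\subset S$ is open and $\lambda(O)\le\epsilon$, the lower bound for the weakly open set $\{Q:Q(O)>\delta\}$ shows that $Q(O)\le\delta$ on $\{I\le\alpha\}$. By outer regularity, level sets are uniformly absolutely continuous with respect to $\lambda$.

Approximate a bounded Borel $f:S\to\mathbb R^p$ in $\lambda$-measure by uniformly bounded continuous $f_k$. Then $Q(f_k)\to Q(f)$ uniformly on level sets, which are therefore $\tau$-compact. By $(\mathrm T_1)$, Lemma 2.2(b) applies to $L_n(f)$. Now use Lemma 2.2(a). $\square$

Call a set of integers *spaced* if no two of its elements are consecutive. The next condition says that $r$ observations cannot predict a small set which later observations visit often.

$(\mathrm C_r)$ For all $\delta,L>0$ there are $\epsilon>0$ and $n_0$ with the following property. If $n\ge n_0$, the indices $1\le i_1<\dots<i_r\le n$ are spaced, and all sections $A_z$, $z\in S^r$, of the Borel set $A\subset S^{r+1}$ satisfy $\lambda(A_z)\le\epsilon$, then
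$$\mathbb P\big(\#\{j\in[i_r+2,n]:(X_{i_1},\dots,X_{i_r},X_j)\in A\}\ge\delta n\big)\le e^{-Ln}.$$

**Lemma 2.4** *Conditions $(\mathrm T_r)$ and $(\mathrm C_r)$ imply $(\mathrm T_{r+1})$.*

**Proof.** It suffices to treat symmetric $A$, since symmetrizing multiplies $\lambda^{r+1}(A)$ by at most $(r+1)!$. Let $\epsilon$ serve for $(\delta,L)$ in both hypotheses, and let $\lambda^{r+1}(A)\le\epsilon^2$. Then $B=\{z:\lambda(A_z)>\epsilon\}$ has $\lambda^r(B)\le\epsilon$.

Apply $(\mathrm T_r)$ to $B$ and $(\mathrm C_r)$ to $A\setminus(B\times S)$. Outside an event of probability at most $(1+n^r)e^{-Ln}$, at most $2\delta n^{r+1}$ spaced increasing index tuples have their observations in $A$. Only $O(n^r)$ tuples contain equal or consecutive indices. So outside that event $L_n^{r+1}(A)\le2(r+1)!\,\delta+O(1/n)$, uniformly in $A$. Since $\delta$ and $L$ are arbitrary, the claim follows. $\square$

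### 2.2 A criterion in terms of $U$-statistics

**Theorem 2.1** *Suppose that $(\mathrm S_1)$ holds with rate function $I$, and let $\lambda$ control $I$. For $2\le m<\infty$ the following are equivalent.*

*(i) $(\mathrm S_m)$ holds.*

*(ii) For every symmetric Borel set $A\subset S^m$, $U_n(1_A)$ satisfies an LDP in $\mathbb R$, with some rate function.*

*(iii) $(\mathrm T_m)$ holds.*

*In this case $(\mathrm S_m)$ holds with rate function $I$. Moreover, $\hat G_n$ and $\tilde G_n$ satisfy the LDP in the $\tau$ topology, with rate $I(Q)$ at $Q^m$ and $\infty$ at all other measures. For any measurable kernel $h$, so do $\hat H_n$ and $\tilde H_n$, with rate function $\nu\mapsto\inf\{I(Q):Q^m\circ h^{-1}=\nu\}$. If the conditions hold for every $m$, then $(\mathrm S_\infty)$ holds with rate function $I$.*

**Proof.** Assume (iii). By (2) and Lemmas 2.1(b) and 2.2(b), $V_n(f)$ satisfies the LDP with rate function
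$$I_f(y)=\inf\{I(Q):Q^m(f)=y\}$$
for every bounded Borel $f:S^m\to\mathbb R^p$. By (1), so does $U_n(f)$. Lemmas 2.1(b) and 2.2(a) give (i) and the LDP's for $\hat G_n$ and $\tilde G_n$. Contraction gives those for $\hat H_n$ and $\tilde H_n$. The statement on $(\mathrm S_\infty)$ follows in the same way, since finitely many kernels can be given a common degree by adding dummy variables.

Condition (i) implies (ii) by contraction and (1).

Finally, suppose (iii) fails. Then there are $\delta>0$ and $L\ge1$ such that
$$\mathbb P(L_n^m(A)\ge5\delta)>e^{-Ln} \tag{3}$$
for pairs $(n,A)$ with $n$ arbitrarily large and $\lambda^m(A)$ arbitrarily small. Let $\mu_n$ be the sum of the laws of $(X_{i_1},\dots,X_{i_m})$ over all $i_1,\dots,i_m\le n$. Write $\mu_n=\mu_n^a+\mu_n^s$ for its Lebesgue decomposition relative to $\lambda^m$, and note that
$$\mathbb P(L_n^m(B)>0)\le\mu_n(B).$$
By inner regularity of $\mu_n$ and symmetrization, the sets in (3) may be taken compact and symmetric.

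By Lemma 2.1(b), choose $\epsilon_0>0$ such that $Q^m(F)<\delta$ whenever $\lambda^m(F)\le\epsilon_0$ and $I(Q)\le3L$. If such an $F$ is closed, then $\{Q:Q^m(F)\ge\delta\}$ is weakly closed, hence $\tau$-closed. Thus
$$\mathbb P(L_n^m(F)\ge\delta)\le e^{-2Ln}\quad\text{for all large }n. \tag{4}$$

We now choose $n_1<n_1'<n_2<\cdots$ and compact symmetric sets $A_k$ and $C_k$, with $C_0=\emptyset$ and $\lambda^m(C_k)=0$. Stage $k$ has three steps.

1. Choose $(n_k,A_k)$ satisfying (3). Take $n_k$ so large that the inequality in (4) holds for $C_{k-1}$ at $n_k$. Take $\lambda^m(A_k)\le2^{-k}\epsilon_0$ so small that $\mu^a_{n_j'}(A_k)\le2^{-k}e^{-2Ln_j'}$ for all $j<k$.
2. Choose $n_k'>n_k$ at which the inequality in (4) holds for $A_1\cup\dots\cup A_k$.
3. Choose $C_k\supset C_{k-1}$ with $\mu^s_{n_k'}(S^m\setminus C_k)\le e^{-2Ln_k'}$.

Put $B=\bigcup_k(A_k\setminus C_{k-1})$. Step 1 gives
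$$\mathbb P(L_{n_k}^m(B)\ge4\delta)\ge e^{-Ln_k}-e^{-2Ln_k}.$$
The pieces of $B$ with index greater than $k$ avoid $C_k$, so their union has $\mu_{n_k'}$-measure at most $2e^{-2Ln_k'}$. With step 2 this gives
$$\mathbb P(L^m_{n_k'}(B)\ge\delta)\le3e^{-2Ln_k'}.$$
By (1),
$$\limsup_n n^{-1}\log\mathbb P(U_n(1_B)\ge3\delta)\ge-L>-2L\ge\liminf_n n^{-1}\log\mathbb P(U_n(1_B)>2\delta).$$
No LDP permits this, because the closed set $[3\delta,\infty)$ lies in the open set $(2\delta,\infty)$. So (ii) fails. $\square$

**Remarks 2.1** (i) The implication from (iii) to (i) follows the approximation scheme of [7, 8, 12]. The converse adapts the classical sliding hump argument. A kernel that alternates between widely separated sample sizes is used in [5] to defeat the law of large numbers.

(ii) For i.i.d. data on a Polish space, Lemmas 2.1(b) and 2.2(a) together with [12, Cor. 3.1] already give $(\mathrm S_\infty)$. This is Conjecture 3.1 of [12].

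## 3 LDP's in the $\tau_m$ topologies for Markov chains

Let $P$ be a transition kernel on $S$. Write $\mathbb P_\nu$ for the law of the chain $(X_i)_{i\ge0}$ with $X_0\sim\nu$, and $\mathbb P_x$ when $\nu=\delta_x$.

### 3.1 Chains started at a point

**Lemma 3.1** *Suppose that $(\mathrm T_1)$ holds relative to $\lambda$ under $\mathbb P_\nu$, and under $\mathbb P_x$ for $\lambda$-almost every $x$. Then every $(\mathrm T_m)$ holds under $\mathbb P_\nu$.*

**Proof.** By Lemma 2.4 it suffices to verify each $(\mathrm C_r)$. Fix $\delta$ and $L$, and let $\mathcal O$ be the class of finite unions of sets from a countable base of $S$. Let $G_k$ be the set of $x$ such that
$$\mathbb P_x(L_n(O)\ge\delta)\le e^{-Ln}\quad\text{for all }n\ge k\text{ and all }O\in\mathcal O\text{ with }\lambda(O)\le2/k.$$
These Borel sets increase to a set of full $\lambda$-measure. For $x\in G_k$, outer regularity and monotone convergence extend the bound to all Borel sets of $\lambda$-measure at most $1/k$. Choose $k$ so that $\mathbb P_\nu(L_n(G_k^c)\ge\delta)\le e^{-Ln}$ for large $n$, and put $\epsilon=1/k$.

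Let $A$ and $i_1,\dots,i_r$ be as in $(\mathrm C_r)$, and let $\sigma$ be the first time after $i_r$ at which the chain is in $G_k$. If $L_n(G_k^c)<\delta$, fewer than $\delta n$ indices in $(i_r,n]$ precede $\sigma$.

The section of $A$ at $(X_{i_1},\dots,X_{i_r})$ is known at time $\sigma$. By the strong Markov property, the probability that $\sigma<\infty$ and at least $\delta n$ of $X_{\sigma+1},\dots,X_{\sigma+n}$ lie in this section is at most $e^{-Ln}$. So for large $n$ the count in $(\mathrm C_r)$ is below $2\delta n+1$, except with probability at most $2e^{-Ln}$. $\square$

**Theorem 3.1** *Suppose that $(\mathrm S_1)$ holds under $\mathbb P_x$ for every $x\in S$, with a rate function $I$ not depending on $x$. Then $(\mathrm S_\infty)$ holds under every $\mathbb P_x$ with rate function $I$. So do the LDP's of Theorem 2.1 for $U$- and $V$-empiricals of all degrees.*

**Proof.** Take $\lambda$ from Lemma 2.1(a). Apply Lemma 2.1(c), Lemma 3.1 and Theorem 2.1. $\square$

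No uniformity in $x$ is required, and nothing is assumed about densities or mixing rates.

### 3.2 Stationary chains

Let $\pi P=\pi$, and take $\lambda=\pi$ throughout this subsection. Let $\pi_n$ be the law of $(X_0,X_n)$ under $\mathbb P_\pi$. Let $s_n$ be the total mass of its singular part relative to $\pi^2=\pi\otimes\pi$. Fix a symmetric Borel set $N$ with $\pi^2(N)=0$ which carries the singular parts of all $\pi_n$, $n\ge1$. Then $s_n=\pi_n(N)$.

**Theorem 3.2** *Suppose that $(\mathrm S_1)$ holds under $\mathbb P_\pi$ with rate function $I$. Then the limit $\gamma=-\lim_n n^{-1}\log s_n\in[0,\infty]$ exists, and*
$$\lim_n n^{-1}\log\mathbb P_\pi\big(U_n(1_N)\ge t\big)=-\gamma\sqrt t,\qquad0<t\le1. \tag{5}$$
*The following are equivalent.*

*(i) $(\mathrm S_2)$ holds under $\mathbb P_\pi$.*

*(ii) $\gamma=\infty$.*

*(iii) $(\mathrm S_\infty)$ holds under $\mathbb P_\pi$ with rate function $I$.*

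*If the stationary chain is ergodic, they are also equivalent to:*

*(iv) For $\pi$-almost every $x$, $(\mathrm S_1)$ holds under $\mathbb P_x$ with rate function $I$.*

Every $Q$ with $I(Q)<\infty$ has $Q^2(N)=0$. Thus, when $\gamma<\infty$, (5) describes deviations which $I$ does not record.

The proof uses two lemmas. The first is a pathwise form of the classical fact that composition with a $\pi$-preserving kernel preserves absolute continuity.

**Lemma 3.2** *Almost surely under $\mathbb P_\pi$, if $a\le i<j\le b$ and $(X_a,X_b)\in N$, then $(X_i,X_j)\in N$.*

**Proof.** Let $R$ be the conditional law of $X_a$ given $X_i$. Given $(X_i,X_j)=(u,v)$, the probability that $(X_a,X_b)\in N$ is
$$\psi(u,v)=\big(R(u,\cdot)\otimes P^{b-j}(v,\cdot)\big)(N).$$
Both kernels preserve $\pi$, so $\pi^2(\psi)=\pi^2(N)=0$. Off $N$, the law of $(X_i,X_j)$ is absolutely continuous with respect to $\pi^2$. Hence $\psi1_{N^c}$ has integral zero under that law. $\square$

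In the second lemma it is essential that $\epsilon$ does not depend on the lag $k$.

**Lemma 3.3** *Assume $(\mathrm T_1)$ under $\mathbb P_\pi$, and let $\epsilon,n_0$ correspond to $(\delta,L)$. Let $c>0$ and $k\ge1$, and let $B\subset S^2$ be Borel with $\pi_k(B)\le\epsilon e^{-ck}$. Put*
$$D_n(B)=\#\{1\le i\le n:(X_i,X_{i+k})\in B\}.$$
*Then for $u>\delta$ and $n\ge n_0$,*
$$\mathbb P_\pi(D_n(B)\ge un)\le e^{-Ln}+k\,2^{n/k+1}e^{-c(u-\delta)n}.$$

**Proof.** By Markov's inequality, $C=\{x:P^k(x,B_x)>e^{-ck}\}$ has $\pi(C)\le\epsilon$. So $L_n(C)<\delta$ except with probability at most $e^{-Ln}$. If also $D_n(B)\ge un$, then at least $(u-\delta)n$ indices $i\le n$ satisfy
$$X_i\notin C,\qquad(X_i,X_{i+k})\in B.$$
At least $(u-\delta)n/k$ of these lie in one residue class modulo $k$. For $q$ prescribed indices in one class, the Markov property bounds the probability by $e^{-ckq}$. There are at most $k2^{n/k+1}$ such index sets. $\square$

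**Proof of Theorem 3.2.** By Lemma 2.1, $\pi$ controls $I$ and $(\mathrm T_1)$ holds under $\mathbb P_\pi$.

*Step 1: existence of $\gamma$, and (5).* Define $\gamma=\limsup_n(-n^{-1}\log s_n)$. The upper bound in (5) is trivial if $\gamma=0$. Otherwise fix $0<c<\gamma$, $0<\delta<\sqrt t/2$ and $L$. With $\epsilon$ as in Lemma 3.3, there are arbitrarily large $k$ with $s_k\le\epsilon e^{-ck}$.

Suppose $(X_i,X_j)\in N$, where $1\le i$ and $i+k\le j\le n$. By Lemma 3.2, both $i$ and $j-k$ are counted in $D_n(N)$. Hence, almost surely,
$$\binom n2U_n(1_N)\le\binom{D_n(N)+1}2+kn.$$
For large $n$, the event $U_n(1_N)\ge t$ therefore forces $D_n(N)\ge(\sqrt t-\delta)n$. Lemma 3.3 gives
$$\limsup_n n^{-1}\log\mathbb P_\pi(U_n(1_N)\ge t)\le\max\{-L,\ k^{-1}\log2-c(\sqrt t-2\delta)\}.$$
Let $k\to\infty$, and then $\delta\to0$, $L\to\infty$ and $c\to\gamma$. This proves the upper bound in (5).

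By Lemma 3.2, $\mathbb P_\pi(U_n(1_N)=1)=s_{n-1}$. The upper bound at $t=1$ thus shows that $\gamma$ is a limit. For the lower bound, put $\ell=\min\{n,\lceil n\sqrt t\rceil+1\}$. If $(X_1,X_\ell)\in N$, then almost surely $U_n(1_N)\ge t$. This event has probability $s_{\ell-1}$, which proves (5).

*Step 2: the easy implications.* Clearly (iii) implies (i). If (i) holds, Theorem 2.1 gives $(\mathrm T_2)$. Applying it to the null set $N$ and using (5) gives (ii). Condition (iv) implies (iii) by Lemma 2.1(c), Lemma 3.1 and Theorem 2.1.

*Step 3: (ii) implies (iii).* For $F\subset\mathbb R^p$, let $F^\eta$ denote its closed $\eta$-neighborhood. Fix a rational $\delta\in(0,1)$ and an integer $L\ge1$. We show that there is $M$ such that, for almost every $x$ and all $n\ge n_0(x)$,
$$\mathbb P_x(L_n(f)\in F)\le e^{-Ln}+Mn\,\mathbb P_\pi(L_n(f)\in F^{3\delta}), \tag{6}$$
simultaneously for all Borel $F$ and all Borel $f:S\to\mathbb R^p$ with $\|f\|\le1$.

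Put $L'=1+L/\delta$ and $c=2L'+2$. Let $\epsilon$ correspond to $(1/2,L')$ in $(\mathrm T_1)$. By (ii), some $k$ has $s_k<\epsilon e^{-ck}$. Let $g$ be the density of the absolutely continuous part of $\pi_k$. Choose $M$ so that $B=N\cup\{g>M\}$ satisfies $\pi_k(B)\le\epsilon e^{-ck}$. For $\pi$-almost every $z$,
$$P^k(z,\,\cdot\setminus B_z)\le M\pi. \tag{7}$$
Add $E\times S$ to $B$, where $E$ is a Borel null set containing the exceptional $z$. This leaves $\pi_k(B)$ unchanged and makes (7) true for all $z$.

Lemma 3.3 with $u=1$ gives $\mathbb P_\pi(D_\ell(B)=\ell)\le(1+2k)e^{-L'\ell}$ for large $\ell$. Hence
$$\sum_\ell e^{(L'-1)\ell}\,\mathbb P_x(D_\ell(B)=\ell)<\infty\quad\text{for almost every }x.$$
For such $x$ and $\ell=\lceil\delta n\rceil$, we have $\mathbb P_x(D_\ell(B)=\ell)\le e^{-Ln}$ for large $n$.

If $D_\ell(B)<\ell$, some $i\le\ell$ has $(X_i,X_{i+k})\notin B$. For each fixed $i$, the law of $X_{i+k}$ restricted to this event is at most $M\pi$, by (7). Shifting the sample by $i+k$ steps changes $L_n(f)$ by at most $2(\ell+k)/n$, which is at most $3\delta$ for large $n$. The Markov property at time $i+k$, summed over $i$, proves (6).

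Discard one null set for all pairs $(\delta,L)$. For the remaining $x$, (6) with $f=1_A$ and $F=[4\delta,\infty)$ gives $(\mathrm T_1)$ under $\mathbb P_x$. Lemma 3.1 and Theorem 2.1 now give (iii).

*Step 4: (ii) and ergodicity imply (iv).* Fix $x$ outside the same null set. For closed $F$, compactness of level sets gives $I_f(F^{3\delta})\to I_f(F)$ as $\delta\to0$. So (6) yields the large deviation upper bound for $L_n(f)$ under $\mathbb P_x$.

By Step 3, some $P^j(x,\cdot)$ has a nonzero absolutely continuous part. By ergodicity, any set of positive $\pi$-measure is visited from $\pi$-almost every starting point. Therefore $\pi\ll\sum_{j\ge1}P^j(x,\cdot)$.

Let $q_k$ be the density of the absolutely continuous part of $\sum_{j=1}^kP^j(x,\cdot)$, and let $G=\{q_k\ge1/k\}$. Then $\pi(G)\to1$ as $k\to\infty$, and
$$\pi(\,\cdot\cap G)\le k\sum_{j=1}^kP^j(x,\cdot).$$
By $(\mathrm T_1)$, choose $k$ so that for large $n$ the stationary chain visits $G$ at some time $1\le i\le\lceil\delta n\rceil$, except with probability at most $e^{-Ln}$. Shifting the sample as before and summing over $i$ and $j$ gives, for large $n$,
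$$\mathbb P_\pi(L_n(f)\in F)\le e^{-Ln}+k^2n\,\mathbb P_x(L_n(f)\in F^{3\delta}).$$
Let $O$ be open and let $y\in O$ have $I_f(y)<\infty$. Take $L>I_f(y)$, and let $F$ be the open $\delta$-ball about $y$, with $\delta$ so small that $F^{3\delta}\subset O$. This yields the lower bound under $\mathbb P_x$. The null set does not depend on $f$, so Lemma 2.2(a) gives (iv). $\square$

**Remarks 3.1** (i) If $P^k(x,\cdot)\ll\pi$ for some $k$ and almost every $x$, then $s_n=0$ for $n\ge k$. For such stationary chains, $(\mathrm S_1)$ alone implies $(\mathrm S_\infty)$.

(ii) Under Theorem 3.1, or Theorem 3.2 with $\gamma=\infty$, let $h$ be any real measurable kernel and $T$ a real, measurable, $\tau$-continuous functional. Then $T(\hat H_n)$ satisfies the LDP with rate function $y\mapsto\inf\{I(Q):T(Q^m\circ h^{-1})=y\}$. This covers, for Markov data, the trimmed-mean and spread functionals of [12, Example 3.1] and the Kolmogorov–Smirnov functionals with bounded weights of [12, Example 3.2].

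**Example 3.1** *Gaussian autoregression in infinitely many coordinates.* Let $\pi$ be the standard Gaussian measure on $\mathbb R^{\mathbb N}$. Let $0<\rho\le1$, and let $|\theta_l|\le\theta$ for all $l$, where $0<\theta<1$. With probability $\rho$ the chain moves by
$$X_{i+1}(l)=\theta_lX_i(l)+(1-\theta_l^2)^{1/2}\xi_{i+1}(l),\qquad l\ge1,$$
with independent standard normal innovations. Otherwise $X_{i+1}$ is drawn afresh from $\pi$. The chain is reversible.

By Nelson's hypercontractive inequality and convexity, $P$ is a contraction from $L^{1+\theta}(\pi)$ to $L^{1+1/\theta}(\pi)$. Repeated use of Hölder's inequality gives
$$\mathbb P_\pi(X_j\in A\text{ for all }j\in J)\le\pi(A)^{|J|(1-\theta)/(1+\theta)}.$$
A union bound over $J$ gives $(\mathrm T_1)$.

The first $d$ coordinates form an irreducible hypercontractive chain, and the empirical measures of such a chain satisfy the LDP under the stationary law [13]. The projective limit theorem [6, Thm. 4.6.1] and Lemma 2.3 now give $(\mathrm S_1)$.

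By Kakutani's dichotomy, $s_n=0$ if $\sum_l\theta_l^{2n}<\infty$, and $s_n=\rho^n$ otherwise. Thus $(\mathrm S_2)$ and $(\mathrm S_\infty)$ hold exactly when $\sum_l|\theta_l|^q<\infty$ for some finite $q$. In the contrary case $\gamma=\log(1/\rho)$, and some indicator $U$-statistic of degree two satisfies no LDP. In particular, every $\gamma\in[0,\infty]$ occurs. Taking $\rho<1$ shows that reversibility, hypercontractivity and uniform ergodicity together do not imply $(\mathrm S_2)$.

### 3.3 Chains of order two and mixing sequences

For a stationary sequence, let $\phi(n)$ be the supremum of $|\mathbb P(B\mid A)-\mathbb P(B)|$ over $A\in\sigma(X_i:i\le0)$ of positive probability and $B\in\sigma(X_i:i\ge n)$.

**Theorem 3.3** *Let $m\ge1$ and $0<\rho<1$. There is a stationary Markov chain of order two on $[0,1]$, with uniform marginal and $\phi(n)\le\rho^n$ for $n\ge2$, which has $(\mathrm S_m)$ but not $(\mathrm S_{m+1})$. For this chain, $U_n(1_B)$ satisfies no LDP for some symmetric Borel set $B\subset[0,1]^{m+1}$.*

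**Proof.** All the assertions are invariant under Borel isomorphisms that preserve the marginal law. We may therefore work on a countable product $S$ of copies of $\{0,1\}$, with its uniform measure $\pi$. Addition is modulo 2.

*Construction.* A *channel* is a pair $(\Lambda,c)$, where $\Lambda$ is a set of $m+1$ nonnegative integers and $c\in\mathbb N$. Define an array $Y=(Y_a)_{a\ge0}$, independently in different channels, as follows. In channel $(\Lambda,c)$, the bits $Y_a(\Lambda,c)$ are fair and independent, conditioned on
$$\sum_{a\in\Lambda}Y_a(\Lambda,c)=0.$$

Let each integer be a renewal time with probability $1-\rho$, independently, and attach an independent copy of $Y$ to each renewal time. Let $a(i)$ be the time elapsed at $i$ since the last renewal at or before $i$. Using that renewal's copy of $Y$, put $Z_i=Y_{a(i)}$, and let $W_i$ be the countable family of bits
$$1\{a(i)=a\},\qquad1\{a(i)\ge a\}\,Y_a(\Lambda,c).$$
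Thus $W_i$ records the current cycle up to time $i$. It is a stationary Markov chain, and $Z_i$ is a function of $W_i$.

We hide $W_i$ with a one-time pad. Let $K_i$ be i.i.d. uniform families of bits, indexed like $W_i$ and independent of everything else. Define
$$X_i=(Z_i,\ K_i,\ K_{i-1}+W_i).$$

Each $X_i$ is uniform. The pair $(X_{i-1},X_i)$ determines $(W_i,K_i)$. The law of $X_{i+1}$ given $(W_j,K_j)_{j\le i}$ depends only on $(W_i,K_i)$. Hence $(X_i)$ is Markov of order two.

If $n\ge2$ and a renewal occurs in $[1,n]$, then $(X_i)_{i\ge n}$ is determined by the renewal indicators, arrays and pads with positive time index. These are independent of $(X_i)_{i\le0}$. Therefore $\phi(n)\le\rho^n$.

*The LDP in the weak topology.* Fix finitely many coordinates of $X_i$. They involve a finite set of channels. Let $b$ exceed every age occurring in these coordinates or in the sets $\Lambda$ of these channels. Record the following data:

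- the truncated age $\min(a(i),b)$;
- in these channels, the bits of $Z_i$ and of $Y_a$ for $a\le\min(a(i),b-1)$;
- the relevant coordinates of $K_{i-1}$ and $K_i$.

This is a stationary finite-state Markov chain which determines the chosen coordinates. By the renewal argument above it converges to equilibrium from every state in its support, so it is irreducible there. Its empirical measures satisfy the LDP [6, §3.1]. Contraction and the projective limit theorem [6, Thm. 4.6.1] give the LDP for $L_n$ in the weak topology.

*Property $(\mathrm S_m)$.* Let $0\le r\le m-1$, and let $\{i_1<\dots<i_r\}\cup J$ be a finite spaced set, with $J$ to the right of the $i$'s. We claim that, for any Borel set $E$ depending measurably on $X_{i_1},\dots,X_{i_r}$,
$$\mathbb P(X_j\in E\text{ for all }j\in J\mid X_{i_1},\dots,X_{i_r})\le\pi(E)^{|J|/2}. \tag{8}$$

At spaced times the pairs $(K_i,K_{i-1}+W_i)$ use disjoint pads. They are thus i.i.d. uniform and independent of the process $W$.

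Condition on the renewal times. The $Z$-bits at the selected times are then fair and independent, except that certain disjoint groups of $m+1$ bits are conditioned to sum to zero. The bits of one group belong to different times. A group which is only partly present among the selected times imposes no constraint.

Now condition also on $X_{i_1},\dots,X_{i_r}$. Each group retains $q\ge2$ unrevealed bits, uniform subject to a prescribed sum $s$. They can be represented as
$$\eta_1,\quad\eta_1+\eta_2,\quad\dots,\quad\eta_{q-2}+\eta_{q-1},\quad\eta_{q-1}+s,$$
with independent fair bits $\eta_l$. So, conditionally, each $X_j$ with $j\in J$ has law $\pi$. Moreover, these $X_j$ are functions of independent bits, each used by at most two of them. Collect the bits into finitely many independent random elements, according to the times that use them.

Finner's inequality [10] states that $\mathbb E\prod_jf_j\le\prod_j(\mathbb Ef_j^2)^{1/2}$ for nonnegative functions of independent random elements, provided each element enters at most two of the functions. Applied to $f_j=1_E(X_j)$, it proves (8).

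Any set of at least $\delta n$ integers contains a spaced subset of size at least $\delta n/2$. By (8), for $\epsilon\le1$ the probabilities in $(\mathrm T_1)$ and in $(\mathrm C_1),\dots,(\mathrm C_{m-1})$ are at most $2^n\epsilon^{\delta n/4}$. So these conditions hold with $\lambda=\pi$. Lemma 2.3 gives $(\mathrm S_1)$, and $\pi$ controls its rate function by Lemma 2.1(d). For $m\ge2$, Lemma 2.4 and Theorem 2.1 give $(\mathrm S_m)$.

*Failure of $(\mathrm S_{m+1})$.* Let $A\subset S^{m+1}$ consist of the tuples whose $Z$-components $z_0,\dots,z_m$ satisfy, for some $\Lambda$,
$$z_0(\Lambda,c)+\dots+z_m(\Lambda,c)=0\quad\text{for every }c.$$
This is a countable union of $\pi^{m+1}$-null sets. With probability $\rho^{n-1}$ there is no renewal in $[2,n]$. On that event, any $m+1$ distinct times in $[1,n]$ give a tuple in $A$, as we see by taking $\Lambda$ to be their set of ages. Hence
$$\mathbb P(U_n(1_A)=1)\ge\rho^{n-1},$$
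and $(\mathrm T_{m+1})$ fails. Theorem 2.1 shows that $(\mathrm S_{m+1})$ fails, and supplies the set $B$. $\square$

No geometric mixing rate, then, forces any level of the hierarchy to imply the next. A superexponential rate forces them all to coincide. Let $\beta(n)\le\phi(n)$ be the total variation distance between the joint law of $\big((X_i)_{i\le0},(X_i)_{i\ge n}\big)$ and the product of its two marginals.

**Proposition 3.1** *A stationary sequence with $(\mathrm S_1)$ and $\beta(n)^{1/n}\to0$ has $(\mathrm S_\infty)$. In particular, every stationary sequence with $\phi(n)^{1/n}\to0$ has $(\mathrm S_\infty)$.*

**Proof.** By Lemma 2.1, $(\mathrm T_1)$ holds relative to the marginal law. In $(\mathrm C_r)$, discard the first $\ell=\lceil\delta n\rceil$ indices after $i_r$. Up to an error $\beta(\ell)$, the next $n$ observations are independent of $X_{i_1},\dots,X_{i_r}$. By $(\mathrm T_1)$, the count is below $\ell+\delta n$ except with probability at most $\beta(\ell)+e^{-Ln}$. This proves every $(\mathrm C_r)$, and Lemma 2.4 and Theorem 2.1 apply.

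The second assertion follows because $\phi(n)^{1/n}\to0$ implies $(\mathrm S_1)$, by Bryc and Dembo [3]. $\square$

## References

[1] Aaronson, J., Burton, R., Dehling, H., Gilat, D., Hill, T. and Weiss, B. (1996). Strong laws for $L$- and $U$-statistics. *Trans. Amer. Math. Soc.* **348**, 2845–2866.

[2] Bolthausen, E. (1987). Markov process large deviations in $\tau$-topology. *Stochastic Process. Appl.* **25**, 95–108.

[3] Bryc, W. and Dembo, A. (1996). Large deviations and strong mixing. *Ann. Inst. H. Poincaré Probab. Statist.* **32**, 549–569.

[4] de Acosta, A. (1990). Large deviations for empirical measures of Markov chains. *J. Theoret. Probab.* **3**, 395–431.

[5] Dehling, H., Giraudo, D. and Volný, D. (2023). Some remarks on the ergodic theorem for $U$-statistics. arXiv:2302.04539.

[6] Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

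[7] Eichelsbacher, P. and Löwe, M. (1995). A large deviation principle for $m$-variate von Mises-statistics and $U$-statistics. *J. Theoret. Probab.* **8**, 807–824.

[8] Eichelsbacher, P. and Schmock, U. (2001). Large deviations for products of empirical measures of dependent sequences. *Markov Process. Related Fields* **7**, 435–468.

[9] Eichelsbacher, P. and Schmock, U. (2002). Large deviations of $U$-empirical measures in strong topologies and applications. *Ann. Inst. H. Poincaré Probab. Statist.* **38**, 779–797.

[10] Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* **20**, 1893–1901.

[11] Groeneboom, P., Oosterhoff, J. and Ruymgaart, F. H. (1979). Large deviation theorems for empirical probability measures. *Ann. Probab.* **7**, 553–586.

[12] Serfling, R. and Wang, W. (1998). Large deviation results for $U$- and $V$-statistics and $U$- and $V$-empiricals. Manuscript, December 1998.

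[13] Wu, L. (2000). Uniformly integrable operators and large deviations for Markov processes. *J. Funct. Anal.* **172**, 301–376.
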